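# Sharp limits of eigenvalue relaxations for multi-view CCA on temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for community detection in temporal networks can be derived from *multi-view canonical correlation analysis* (mCCA). One picks a mean-zero observable for each of $M$ snapshots and maximizes a nonnegatively weighted sum of their correlations along a random walk. The known eigenvalue formulation forces all Lagrange multipliers of this problem to be equal. In this work, we determine how far it can be improved by choosing them freely. Over all networks and all coupling weights, the worst-case ratio between the best multiplier bound and the true optimum is $(2+o(1))\ln\ln M$, whereas for unstructured views the ratio can be of order $\ln M$. The upper bound follows from a spectral inequality for spatio-temporal random walks. The matching examples use couplings that do not decay in time. For general couplings, no polynomial-time algorithm achieves a constant factor, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If the weights are a nonincreasing function of the time lag, the ratio is at most $5$, but exact optimization is still NP-hard.

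## 1 Introduction

Random walks turn the search for communities into a spectral problem: groups of nodes that a walker rarely leaves appear in the dominant eigenvectors of a transfer operator. A temporal network has a different operator for each of its $M$ snapshots, so a principle for combining them is needed. Trower, Djurdjevac Conrad and Klus [2] use multi-view canonical correlation analysis (mCCA). They assign an observable to every snapshot and maximize the sum of the correlations at consecutive times. Blašković, Conrad, Klus and Djurdjevac Conrad [1] admit an arbitrary nonnegative weight for every pair of times. This leads to the transition matrix $\mathbf C_H$ of a reversible walk in space and time, whose eigenvectors are then clustered.

The passage from mCCA to $\mathbf C_H$ is a relaxation. The optimization problem has one variance constraint, and thus one Lagrange multiplier, per snapshot. Both papers set these multipliers equal. It is pointed out in [1, section 3.1] that the resulting eigenvectors need not solve the original problem, and independent multipliers are left for future research. Every choice of multipliers gives an eigenvalue bound on the objective, and the best such bound is a semidefinite program. We ask how close this bound is to the optimum.

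For views without temporal structure, much is known. Rupnik, Skraba, Shawe-Taylor and Guettes [3] prove that mCCA is NP-hard and study its semidefinite relaxation. Their $2/\pi$ guarantee applies after the number of views has been added to the objective, so it gives no relative bound on the sum of correlations itself. With scalar views, mCCA is quadratic optimization over the cube. There the relaxation is accurate up to a factor $O(\ln M)$ [4, 5], and Alon, Makarychev, Makarychev and Naor [6] show that this order is attained. They also give better bounds for restricted interaction graphs, but the couplings of [1] may join all pairs of snapshots. We are not aware of an earlier bound that uses the Markov structure of the views.

This structure changes the answer exponentially. All forward routes between two snapshots compose to the same transfer operator, so with nonnegative weights they cannot cancel. Conversely, if the coupling offers at most one forward route between any two snapshots, a temporal network can imitate arbitrary signed interactions. These two facts lead to the following results.

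(i) For every network and coupling, the extreme spatial eigenvalues of $\mathbf C_H$ satisfy $-\lambda_{\min}\le(6\lceil\log_2M\rceil+2)\lambda_{\max}$. As a consequence, the best multiplier bound can be rounded to feasible observables at a loss of a factor $(2+o(1))\ln\ln M$ (theorems 3.1 and 3.3).

(ii) There are networks and non-decaying couplings that attain this factor, including the constant $2$, and others that attain the order $\ln M$ in the eigenvalue inequality. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time method achieves a constant factor for general couplings (theorems 4.7, 4.8 and 4.10).

(iii) If the weights are a nonincreasing function of the lag, as for the non-cyclic Gaussian couplings of [1], the factor is at most $5$. Even for consecutive coupling, it is NP-hard to decide whether equal multipliers give the exact optimum (theorems 5.1 and 5.2).

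Several of our tools are borrowed. Rounding by clipped Gaussians goes back to [5, 7], and the quadratic form in lemma 4.6 is a finite variant of the Gaussian example of Khot and O'Donnell [8]. Ordered graphs with unique monotone paths were studied by Pach and Tomon [9], who showed that their largest chromatic number is logarithmic. Our sparsification follows their layered random construction and the deletion method of Erdős [10]. The new ingredients are the spectral inequality and the encoding of such graphs by temporal networks.

Section 2 fixes the notation. Section 3 contains the upper bounds and section 4 the extremal examples. Decaying couplings are treated in section 5, and section 6 lists open questions. All lemmas are proved in appendix A.

## 2 Theoretical background

Let $\mathbb G=(G_1,\dots,G_M)$, $M\ge2$, be a sequence of undirected graphs on the same $N\ge2$ nodes. Edge weights are nonnegative, loops are allowed, and all degrees are positive. We write $J_k$ for the $k\times k$ matrix of ones.

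### 2.1 Transfer operators and snapshot couplings

Let $S_t$ be the transition matrix of the random walk on $G_t$. Let $\mu_1$ be uniform and $\mu_{t+1}^\top=\mu_t^\top S_t$. We denote by $\mathbb U_t$ the space of observables with zero $\mu_t$-mean, equipped with the $\mu_t$-weighted inner product. Constants are excluded because they only produce the temporal eigenvectors of [1], which do not depend on the network.

For $t<s$, the *Koopman operator* $K_{ts}\colon\mathbb U_s\to\mathbb U_t$ is the restriction of $S_t\cdots S_{s-1}$, and we put $K_{tt}=I$. These operators are contractions and satisfy
$$K_{tr}K_{rs}=K_{ts}\qquad(t\le r\le s).\tag{1}$$
For unit vectors $f_t\in\mathbb U_t$ and $f_s\in\mathbb U_s$, the correlation along the walk is $\langle f_t,K_{ts}f_s\rangle$.

A *coupling* consists of weights $w_{ts}=w_{st}\ge0$ with $w_{tt}=0$ and $r_t=\sum_sw_{ts}>0$. Put $R=\sum_tr_t$. The *consecutive coupling* has $w_{ts}=1$ for $|t-s|=1$ and $w_{ts}=0$ otherwise.

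Let $\mathbf A$ be the self-adjoint operator on the orthogonal sum $\bigoplus_t\mathbb U_t$ with blocks
$$\mathbf A_{tt}=0,\qquad \mathbf A_{ts}=w_{ts}K_{ts},\qquad \mathbf A_{st}=w_{ts}K_{ts}^*\qquad(t<s).$$
On this space, the spatio-temporal transition matrix of [1] acts as
$$\mathbf C_H=\operatorname{diag}(r_tI)^{-1}\mathbf A.$$
Its eigenvalues there are the *spatial eigenvalues*. We call the extreme ones $\lambda_{\max}$ and $\lambda_{\min}$.

### 2.2 The mCCA objective and its relaxations

**Definition 2.1** (Optimum and best multiplier bound). For a self-adjoint block operator $\mathbf A$ with zero diagonal blocks, let
$$\operatorname{opt}(\mathbf A)=\max\{\langle f,\mathbf Af\rangle:\ \|f_t\|=1\text{ for all }t\},$$
$$\begin{aligned}\operatorname{sdp}(\mathbf A)&=\min\Big\{\sum_ty_t:\ \mathbf A\preceq\operatorname{diag}(y_tI)\Big\}\\&=\max\{\operatorname{tr}(\mathbf AX):\ X\succeq0,\ \operatorname{tr}X_{tt}=1\text{ for all }t\}.\end{aligned}$$
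For a real symmetric matrix with zero diagonal, the same notation refers to blocks of size one.

The two expressions for $\operatorname{sdp}$ agree by semidefinite duality, since both programs are strictly feasible. For a temporal network, $\operatorname{opt}(\mathbf A)$ is twice the maximum of the objective $\sum_{t<s}w_{ts}\operatorname{corr}(f_t,f_s)$ of [1] over mean-zero observables. The variables $y_t$ correspond to the multipliers $\lambda_t$ of that paper through $y_t=r_t\lambda_t$. Equal multipliers give the last term in
$$\operatorname{opt}(\mathbf A)\le\operatorname{sdp}(\mathbf A)\le R\lambda_{\max}.$$
Equivalently, $\operatorname{sdp}(\mathbf A)/R$ is the smallest top eigenvalue of $\mathbf C_H-\operatorname{diag}(c_tI)$ over all shifts with $\sum_tr_tc_t=0$.

**Lemma 2.2.** *Consider self-adjoint operators with $M\times M$ blocks and zero diagonal blocks.*

*i) The constraints in definition 2.1 may be relaxed to $\|f_t\|\le1$ and $\operatorname{tr}X_{tt}\le1$. If $\mathbf A\ne0$, then $\operatorname{opt}(\mathbf A)>0$.*

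*ii) Both $\operatorname{opt}$ and $\operatorname{sdp}$ are $M$-Lipschitz in the operator norm.*

*iii) For blocks of size one, $\operatorname{opt}$ is $1$-Lipschitz and $\operatorname{sdp}$ is $2$-Lipschitz in the norm $\|Q\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^M}x^\top Qy$.*

*iv) Replacing $\mathbf A$ by $\mathbf A\otimes J_L/L$, with $ML$ diagonal blocks, multiplies both values by $L$.*

**Definition 2.3** (Relaxation gap). Let $\Gamma(M)$ be the supremum of $\operatorname{sdp}(\mathbf A)/\operatorname{opt}(\mathbf A)$ over all temporal networks with $M$ snapshots and any number of nodes, and over all couplings with $\mathbf A\neq0$.

**Example 2.4.** Equal multipliers can lose a factor of order $M$. Take the consecutive coupling with $M\ge3$. Let $\|K_{12}\|=\rho>0$ and $S_t=J_N/N$ for $t\ge2$. Then $\operatorname{opt}(\mathbf A)=\operatorname{sdp}(\mathbf A)=2\rho$, while $R\lambda_{\max}=\sqrt2(M-1)\rho$.

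## 3 Upper bounds for general couplings

### 3.1 Asymmetry of the spatial spectrum

A matrix with zero diagonal can have a very asymmetric spectrum: the extreme eigenvalues of $I-J_M$ are $1$ and $-(M-1)$. Identity (1) rules this out for temporal networks. Put
$$\kappa_M=6\lceil\log_2M\rceil+2.$$

**Theorem 3.1.** *For every temporal network and every coupling, $\mathbf A\preceq\operatorname{diag}(y_tI)$ implies $-\mathbf A\preceq\kappa_M\operatorname{diag}(y_tI)$. In particular,*
$$-\lambda_{\min}\le\kappa_M\lambda_{\max}\qquad\text{and}\qquad\operatorname{sdp}(-\mathbf A)\le\kappa_M\operatorname{sdp}(\mathbf A).$$

*Proof.* The diagonal blocks of $\mathbf A$ vanish, so $y_t\ge0$. By continuity we may assume $y_t>0$. Let $C$ be the strictly upper triangular matrix with entries $c_{ts}=w_{ts}/\sqrt{y_ty_s}$ for $t<s$. Let $\mathbf U$ be the strictly upper triangular operator with blocks $c_{ts}K_{ts}$. The hypothesis says that $\mathbf U+\mathbf U^*\preceq I$, and it suffices to prove $\|\mathbf U\|\le\kappa_M/2$.

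For $0\le\theta\le1$ and every $x$,
$$\|(I-\theta\mathbf U)x\|^2-\|\theta\mathbf Ux\|^2=\|x\|^2-\theta\langle x,(\mathbf U+\mathbf U^*)x\rangle\ge0.$$
Since $\mathbf U$ is nilpotent, $I-\theta\mathbf U$ is invertible. Hence
$$\mathbf B_\theta=\theta\mathbf U(I-\theta\mathbf U)^{-1}=\sum_{j\ge1}\theta^j\mathbf U^j$$
is a contraction.

By (1), the $(t,s)$ block of $\mathbf U^j$ is $(C^j)_{ts}K_{ts}$. As $j$ varies, these are nonnegative multiples of one operator. Every block of $\mathbf B_1$ has norm at most one, so
$$\sum_{j\ge1}(C^j)_{ts}\|K_{ts}\|\le1.$$
Consequently, if a power series $p$ has $p(0)=0$ and all coefficients in $[0,\delta]$, then every block of $p(\mathbf U)$ has norm at most $\delta$, and
$$\|p(\mathbf U)\|\le M\delta.\tag{2}$$

Now put $\mathbf V=\mathbf U/3$ and $\mathbf B=\mathbf B_{1/3}$. Iterating $\mathbf V=\mathbf B-\mathbf B\mathbf V$ gives
$$\mathbf V=\sum_{j=1}^n(-1)^{j-1}\mathbf B^j+(-1)^n\mathbf B^n\mathbf V.$$
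Here $\mathbf B^n\mathbf V=p(\mathbf U)$ with $p(z)=\frac z3\big(\frac z{3-z}\big)^n$. The coefficients of $p$ are nonnegative and sum to $p(1)=2^{-n}/3$. Thus (2) yields $\|\mathbf U\|\le3n+M2^{-n}$, and we take $n=\lceil\log_2M\rceil$.

The two stated consequences follow by choosing $y_t=r_t\lambda_{\max}$ and by choosing optimal $y_t$, respectively. ∎

### 3.2 Rounding the multiplier bound

The following procedure converts a solution of the relaxation into observables.

> **Algorithm 1.** *Input:* a temporal network, a coupling, and a level $\tau>0$.
> 1. Fix an orthonormal basis of each $\mathbb U_t$ and compute an optimal $X$ in definition 2.1.
> 2. Draw a centered Gaussian vector $g$ with covariance $X$.
> 3. Clip each coordinate $g_i$ to $[-\tau\sqrt{X_{ii}},\tau\sqrt{X_{ii}}]$ and divide by $\tau$. Call the result $f$.
> 4. For $t=1,\dots,M$, replace $f_t$ by a unit vector that maximizes $\langle f,\mathbf Af\rangle$ with the other segments fixed.

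Let $\gamma$ be a standard Gaussian variable and $[\gamma]_\tau$ its clipping to $[-\tau,\tau]$. Put
$$a_\tau=\mathbb P(|\gamma|\le\tau),\qquad b_\tau=\mathbb E\big([\gamma]_\tau-a_\tau\gamma\big)^2.$$

**Lemma 3.2.** *The output $f$ of algorithm 1 satisfies*
$$\tau^2\operatorname{opt}(\mathbf A)\ge\tau^2\,\mathbb E\langle f,\mathbf Af\rangle\ge a_\tau^2\operatorname{sdp}(\mathbf A)-b_\tau\operatorname{sdp}(-\mathbf A).$$
*Moreover, $1-a_\tau\le e^{-\tau^2/2}$ and $b_\tau\le e^{-\tau^2/2}$. For $\tau=2$, we have $a_2^2>0.91$ and $b_2<0.01$.*

**Theorem 3.3.** *Let $\ell=\ln(\kappa_M+2)$. Then*
$$\Gamma(M)\le\frac{2(\ell+\ln\ell)}{1-1/\ell}=(2+o(1))\ln\ln M.$$
*Algorithm 1 with $\tau^2=2(\ell+\ln\ell)$ achieves this factor in expectation.*

*Proof.* By theorem 3.1 and lemma 3.2,
$$\tau^2\,\mathbb E\langle f,\mathbf Af\rangle\ge\big(1-(\kappa_M+2)e^{-\tau^2/2}\big)\operatorname{sdp}(\mathbf A)=(1-1/\ell)\operatorname{sdp}(\mathbf A).$$
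Finally, $\ell>1$ and $\ell=\ln\ln M+O(1)$. ∎

**Remark 3.4.** The reduced model of [1, section 4] with arbitrary subspaces does not inherit these bounds, because projection destroys (1). Take $S_t=I$ and equal coupling weights. At time $t$, project onto $\operatorname{span}\{\mathbf 1,u_t\}$, where the mean-zero vectors $u_t$ have Gram matrix $I+\varepsilon Q$. The reduced spatial operator is then proportional to $Q$, which can be any symmetric matrix with zero diagonal.

## 4 Extremal temporal networks

We first identify a class of quadratic forms that temporal networks can reproduce. We then find forms with a large gap in this class.

### 4.1 Encoding quadratic forms

**Definition 4.1** (Unique monotone paths). Let $Q=(q_{ts})$ be a symmetric matrix with zero diagonal. Its *edges* are the pairs $(t,s)$ with $t<s$ and $q_{ts}\ne0$. A *monotone path* is a sequence $t_0<\dots<t_j$ in which consecutive terms form edges. We say that $Q$ has *unique monotone paths* if no two distinct monotone paths have the same endpoints.

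**Lemma 4.2.** *Let $Y_1,\dots,Y_{M-1}$ be real symmetric $d\times d$ matrices. Let $\varepsilon>0$ be so small that all entries of the $\varepsilon Y_t$ have modulus less than $1/d$. Then there is a temporal network on $2d$ nodes such that, under isometries $\mathbb U_t\cong\mathbb R^d\oplus\mathbb R^{d-1}$,*
$$K_{t,t+1}=\varepsilon Y_t\oplus0.$$

**Theorem 4.3.** *Let $Q$ be an $n\times n$ matrix with unique monotone paths, let $M\ge2n$, and let $\delta>0$. There are a temporal network with $M$ snapshots and a coupling with $w_{ts}>0$ for all $t\ne s$ such that*
$$|\operatorname{opt}(\mathbf A)-\operatorname{opt}(Q)|\le\delta,\qquad|\operatorname{sdp}(\pm\mathbf A)-\operatorname{sdp}(\pm Q)|\le\delta.$$
*For rational $Q$ and $\delta$, they can be computed in time polynomial in $M$ and the input length.*

The idea is to carry each interaction $q_{ts}$ along its own wire from time $t$ to time $s$. However, $K_{ts}$ also sees every other route across this time interval. We suppress all of these with a single potential, which exists because monotone paths are unique.

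*Proof.* Move index $i$ to time $2i$ and pad $Q$ with zeros to size $M\times M$. Every edge $(t,s)$ now has $s\ge t+2$.

*Step 1: wires.* The set $\Sigma_t$ of *states at time $t$* consists of a *hub* $h_t$ and of one state $(e,t)$ for each edge $e=(a,b)$ with $a<t<b$. Let $\Sigma$ be the disjoint union of the $\Sigma_t$. For every edge $e=(a,b)$, draw the arrows
$$h_a\to(e,a+1)\to\dots\to(e,b-1)\to h_b.$$
The first arrow carries the sign of $q_{ab}$, and the others carry the sign $+$.

A *route* is a directed path of arrows. Routes between hubs correspond to monotone paths of $Q$. Every other state has exactly one incoming and one outgoing arrow. Hence any two states are joined by at most one route.

*Step 2: the potential.* For $x\in\Sigma_t$ and $y\in\Sigma_s$, write $x\lhd y$ if $(t,s)$ is an edge, a route leads from $x$ to $y$, and $x,y$ are not both hubs. We claim that no chain $x_0\lhd x_1\lhd\dots\lhd x_j$ with $j\ge1$ starts and ends at hubs.

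Suppose that one does. Its times $t_0<\dots<t_j$ form a monotone path. Its routes concatenate to a route from $h_{t_0}$ to $h_{t_j}$, which also corresponds to a monotone path from $t_0$ to $t_j$. The two paths coincide, so the route passes through $h_{t_1}$. A route has only one state at each time, so $x_1=h_{t_1}$. Then $x_0$ and $x_1$ are both hubs, contradicting $x_0\lhd x_1$.

Time increases along $\lhd$. By the claim, the relation therefore remains acyclic when all hubs are merged into one point. A topological ordering gives $\phi\colon\Sigma\to\mathbb Z$ with $|\phi|\le|\Sigma|$ such that
$$\phi(h_t)=0\ \text{ for all }t,\qquad\phi(y)-\phi(x)\ge1\ \text{ whenever }x\lhd y.\tag{3}$$

*Step 3: transfer matrices.* Fix $0<\eta<1$ and define the $\Sigma\times\Sigma$ matrix $Z_t$ as follows. For each arrow $x\to y$ with $x\in\Sigma_t$, the $(x,y)$ entry is $\eta^{\phi(y)-\phi(x)}$ times the sign of the arrow. All other entries vanish.

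The exponents telescope along routes. Hence, if $(t,s)$ is an edge, the $(h_t,h_s)$ entry of $Z_t\cdots Z_{s-1}$ is $\operatorname{sign}q_{ts}$, and by (3) all other entries have modulus at most $\eta$. Writing $u_t$ for the coordinate vector of $h_t$, we obtain
$$\|Z_t\cdots Z_{s-1}-\operatorname{sign}(q_{ts})\,u_tu_s^\top\|\le|\Sigma|\eta.\tag{4}$$

Put $Y_t=Z_t+Z_t^\top$. The matrix $Z_t$ is supported on $\Sigma_t\times\Sigma_{t+1}$, so $Y_tY_{t+1}=Z_tY_{t+1}=Z_tZ_{t+1}$. It follows that $Y_t\cdots Y_{s-1}=Z_t\cdots Z_{s-1}$ whenever $s\ge t+2$.

*Step 4: the network.* Apply lemma 4.2 to the $Y_t$ and set
$$w_{ts}=|q_{ts}|\,\varepsilon^{-(s-t)}+\eta\qquad(t<s).$$
By (4) and $\|K_{ts}\|\le1$, the block $\mathbf A_{ts}$ differs from $q_{ts}u_tu_s^\top\oplus0$ by at most $(|q_{ts}||\Sigma|+1)\eta$ in norm. By lemma 2.2 i), the operator with the latter blocks and its negative have the same values of $\operatorname{opt}$ and $\operatorname{sdp}$ as $Q$ and $-Q$. By lemma 2.2 ii), it suffices to choose $\eta$ with
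$$M^2\big(|\Sigma|\max_{t,s}|q_{ts}|+1\big)\eta\le\delta.$$
Since $|\Sigma|\le M^3$, rational input allows all numbers to be chosen rational and of polynomial length. ∎

**Example 4.4.** A triangle never has unique monotone paths, but the pentagon with edges $(1,3),(3,4),(2,4),(2,5),(1,5)$ does. With all edge entries equal to $-1$, it has $\operatorname{opt}(Q)=6$ and $\operatorname{sdp}(Q)=10\cos(\pi/5)$. Hence $\Gamma(10)>1.34$.

### 4.2 Lower bounds

For a symmetric $m\times m$ matrix $B$, let $B^{(k)}=(J_k-I)\otimes B$. This matrix has zero diagonal even if $B$ does not. If $x=(x_1,\dots,x_k)$ with $x_a\in\mathbb R^m$, and $\bar x$ is the mean of the $x_a$, then
$$x^\top B^{(k)}x=k^2\,\bar x^\top B\bar x-\sum_{a=1}^kx_a^\top Bx_a.\tag{5}$$
The next lemma imitates $B^{(k)}$ by a matrix with unique monotone paths, at a cost exponential in $k$.

**Lemma 4.5.** *Let $B$ be a symmetric $m\times m$ matrix with entries in $[-1,1]$, and let $k\ge2$ and $D\ge1$ be integers. Put $L=(4mD)^{3k}$ and $n=kmL$. There is an $n\times n$ matrix $Q$ with unique monotone paths such that*
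$$|\operatorname{opt}(\pm Q)-L\operatorname{opt}(\pm B^{(k)})|\le8n\sqrt{m/D},$$
$$|\operatorname{sdp}(\pm Q)-L\operatorname{sdp}(\pm B^{(k)})|\le16n\sqrt{m/D}.$$
*A randomized algorithm with $n^{O(k)}$ operations produces such a matrix with probability at least $3/4$.*

**Lemma 4.6.** *Let $k\to\infty$ and $m=k^4$. There is a symmetric $m\times m$ matrix $B$ with entries in $[-1,1]$ such that*
$$\operatorname{sdp}(B^{(k)})\ge(1-o(1))\,km,\qquad\operatorname{opt}(B^{(k)})\le(1+o(1))\,\frac{km}{2\ln k}.$$

**Theorem 4.7** (Exact asymptotics of the gap). *As $M\to\infty$,*
$$\Gamma(M)=(2+o(1))\ln\ln M.$$

*Proof.* The upper bound is theorem 3.3. For the lower bound, apply lemma 4.5 with $D=k^5$ to the matrix of lemma 4.6. The size is $n_k=k^5(4k^9)^{3k}$, and the errors are at most $16n_k/\sqrt k$. Hence
$$\operatorname{sdp}(Q)\ge(1-o(1))\,n_k,\qquad\operatorname{opt}(Q)\le(1+o(1))\,\frac{n_k}{2\ln k}.$$
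Given $M$, take the largest $k$ with $2n_k\le M$. Since $\ln n_k$ is of order $k\ln k$, we have $\ln k=(1+o(1))\ln\ln M$. Theorem 4.3 with $\delta=1$ completes the proof. ∎

**Theorem 4.8.** *There is a constant $c>0$ such that, for all large $M$, some temporal network with $M$ snapshots and some coupling satisfy*
$$-\lambda_{\min}\ge c\,(\ln M)\,\lambda_{\max}>0.$$

*Proof.* Take $m=D=1$ and $B=(-1)$, so that $n=k\,64^k$. Choose the largest $k$ with $2n\le M$, which is of order $\ln M$. The matrix $B^{(k)}=I-J_k$ has $\operatorname{sdp}(B^{(k)})\le k$ and $\operatorname{opt}(-B^{(k)})=k(k-1)$. Lemma 4.5 and theorem 4.3 with $\delta=n$ give a network and a positive coupling with
$$\operatorname{sdp}(\mathbf A)\le18n,\qquad\operatorname{sdp}(-\mathbf A)\ge(k-10)n.$$

Choose $y_t>0$ with $\mathbf A\preceq\mathbf Y=\operatorname{diag}(y_tI)$ and $\sum_ty_t\le19n$. The largest eigenvalue of $\widetilde{\mathbf A}=\mathbf Y^{-1/2}\mathbf A\mathbf Y^{-1/2}$ is at most $1$. It is positive because $\widetilde{\mathbf A}$ is nonzero and has trace zero. If $-\beta$ is the smallest eigenvalue, then $-\mathbf A\preceq\beta\mathbf Y$, so $\beta\ge(k-10)/19$.

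It remains to absorb $\mathbf Y$ into the coupling. Let $\psi>0$ be the Perron vector of the symmetric matrix with entries $c_{ts}=w_{ts}/\sqrt{y_ty_s}$, and let $\varrho$ be its eigenvalue. The coupling $w'_{ts}=c_{ts}\psi_t\psi_s$ has $r'_t=\varrho\psi_t^2$, so $w'_{ts}/\sqrt{r'_tr'_s}=c_{ts}/\varrho$. Its spatial eigenvalues are therefore the eigenvalues of $\widetilde{\mathbf A}/\varrho$. ∎

**Remark 4.9.** These examples have very small correlations, and on a sparse set of pairs their coupling weights grow exponentially with the lag. The gap remains unbounded for weights in $\{0,1\}$, although we do not obtain the same rate.

To see this, scale an example so that $w_{ts}\le1$. Replace each time by $L$ consecutive copies, joined by snapshots with $S=I$. Couple each copy of $t$ to each copy of $s$ independently with probability $w_{ts}$. A centered $L\times L$ Bernoulli matrix has norm $O(\sqrt L)$ with high probability [11]. The new operator is thus $\mathbf A\otimes J_L$ up to an error of norm $o(L)$. By lemma 2.2 ii) and iv), its gap tends to that of $\mathbf A$ as $L\to\infty$.

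### 4.3 Computational complexity

The encoding also limits methods that are not based on multipliers. We use the following theorem of Khot and O'Donnell [8]. Assume the Unique Games Conjecture. There is an absolute constant $C$ such that, for every sufficiently small fixed $\epsilon>0$, it is NP-hard to distinguish weighted graphs whose maximum cut contains at least a fraction $\frac12+\epsilon$ of the total weight from those where this fraction is at most $\frac12+C\epsilon/\ln(1/\epsilon)$.

**Theorem 4.10.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm approximates $\operatorname{opt}(\mathbf A)$ within a constant factor for all temporal networks and couplings with rational weights.*

*Proof.* Given a weighted graph on $m$ nodes, let $B$ be its negated adjacency matrix, scaled so that $\sum_{i,j}|b_{ij}|=1$. The two cases become $\operatorname{opt}(B)\ge2\epsilon$ and $\operatorname{opt}(B)\le2C\epsilon/\ln(1/\epsilon)$. By (5),
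$$|\operatorname{opt}(B^{(k)})-k^2\operatorname{opt}(B)|\le k.$$
Apply lemma 4.5 with $k=\lceil\epsilon^{-2}\rceil$ and $D=m^3$, and then theorem 4.3 with $M=2n$ and $\delta=kL$. For fixed $\epsilon$, this takes polynomial time. With probability at least $3/4$, the result satisfies
$$\Big|\frac{\operatorname{opt}(\mathbf A)}{k^2L}-\operatorname{opt}(B)\Big|\le\frac{10}k\le10\epsilon^2.$$
The two cases are thus separated by a factor of order $\ln(1/\epsilon)$, which exceeds any given constant when $\epsilon$ is small. ∎

## 5 Decaying couplings

Couplings that only express temporal proximity behave better. We say that a coupling is *decaying* if $w_{ts}=w(|t-s|)$ for $t\neq s$, where $w$ is nonincreasing. This includes the consecutive coupling and the weights $e^{-\alpha(t-s)^2}$ for every $\alpha>0$.

**Theorem 5.1.** *For every temporal network and every decaying coupling, $\operatorname{sdp}(\mathbf A)\le5\operatorname{opt}(\mathbf A)$.*

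*Proof.* Put $\rho_{ts}=\rho_{st}=\|K_{ts}\|$ for $t\le s$. Partition $\{1,\dots,M\}$ greedily from the left into intervals $I_a=[l_a,e_a]$, where $e_a$ is the largest time with $\rho_{l_ae_a}\ge1/2$. Then $\rho_{l_al_{a+1}}<1/2$, so (1) gives
$$\rho_{ts}\le2^{-(b-a-1)}\rho_{t,t+1}\qquad(t\in I_a,\ s\in I_b,\ a<b).\tag{6}$$
Define $\Phi_a=\sum_{t,s\in I_a}w_{ts}$ and $\Psi=w(1)\sum_{t<M}\rho_{t,t+1}$.

We first bound the optimum from below. On $I_a$, let $x$ be a unit top right singular vector of $K_{l_ae_a}$. Put $g_t=K_{te_a}x$ and $f_t=g_t/\|g_t\|$. We have $1/2\le\|g_t\|\le1$. For $t<s$ in $I_a$, it follows that
$$\langle f_t,K_{ts}f_s\rangle=\|g_t\|/\|g_s\|\ge1/2.$$
Multiplying each interval by an independent random sign removes all other terms in expectation. Thus $\operatorname{opt}(\mathbf A)\ge\frac12\sum_a\Phi_a$. In the same way, we can use top singular vectors on the pairs $\{t,t+1\}$, once for odd $t$ and once for even $t$. Averaging gives $\operatorname{opt}(\mathbf A)\ge\Psi$.

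Next let $a<b$, and suppose that $n=\max(|I_a|,|I_b|)\ge2$. Since $w$ is nonincreasing, Chebyshev's sum inequality gives
$$\sum_{t\in I_a,\,s\in I_b}w_{ts}\le n\sum_{j=1}^nw(j)\le\frac n{n-1}\sum_{j=1}^n2(n-j)w(j)\le2(\Phi_a+\Phi_b).$$
By (6), such pairs of intervals contribute at most $16\sum_a\Phi_a$ to $\sum_{t\ne s}w_{ts}\rho_{ts}$. Pairs of singleton intervals contribute at most $4\Psi$. Pairs of times within one interval contribute at most $\sum_a\Phi_a$.

The multipliers $y_t=\sum_sw_{ts}\rho_{ts}$ are feasible for $-\mathbf A$, so
$$\operatorname{sdp}(-\mathbf A)\le17\sum_a\Phi_a+4\Psi\le38\operatorname{opt}(\mathbf A).$$
Lemma 3.2 with $\tau=2$ now gives $0.91\operatorname{sdp}(\mathbf A)\le4.38\operatorname{opt}(\mathbf A)$. ∎

Exact optimization remains hard even in the original setting of [2].

**Theorem 5.2.** *For the consecutive coupling and temporal networks with rational weights, it is NP-hard to decide whether $\operatorname{opt}(\mathbf A)=R\lambda_{\max}$.*

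*Proof.* We reduce from the partition problem: given $v\in\mathbb Z^d$, is there a sign vector orthogonal to $v$?

Consider the matrix $I+vv^\top$. For each $i<d$, consider also the diagonal matrix with entry $49/41$ at position $i$, entry $31/41$ at position $i+1$, and ones elsewhere. Each of these matrices $P$ satisfies $2P^2-I\succ0$. The equation $|Px|=|x|$ means $v^\top x=0$ in the first case. It means $x_i^2=x_{i+1}^2$ in the others, since $49^2+31^2=2\cdot41^2$.

List the matrices as $P_0,\dots,P_{p+1}$, inserting identity matrices between them and at both ends. Let $M=2p+2$ and $F_t=P_{\lfloor t/2\rfloor}$. For $1\le t<M$, put $E_t=I$ if $t$ is odd and $E_t=2F_t^2-I$ if $t$ is even. With $E_0=E_M=0$, we have
$$E_{t-1}+E_t=r_tF_t^2\qquad(1\le t\le M).$$
The matrices $Y_t=F_t^{-1}E_tF_{t+1}^{-1}$ are symmetric because neighboring $P_j$ commute. Apply lemma 4.2 to them and write $f_t=F_tx_t\oplus z_t$. Then
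$$\sum_tr_t\|f_t\|^2-\frac1\varepsilon\langle f,\mathbf Af\rangle=\sum_{t<M}(x_t-x_{t+1})^\top E_t(x_t-x_{t+1})+\sum_tr_t|z_t|^2.$$

The right side is nonnegative. It vanishes exactly when all $z_t$ are zero and all $x_t$ are equal. Hence $\lambda_{\max}=\varepsilon$, and $\operatorname{opt}(\mathbf A)=R\varepsilon$ if and only if some $x$ satisfies $|P_jx|=1$ for all $j$. Such an $x$ is precisely a normalized sign vector orthogonal to $v$. ∎

## 6 Conclusion

We have determined how much independent Lagrange multipliers can improve the eigenvalue formulation of mCCA on temporal networks. Equal multipliers can overestimate the optimum by a factor of order $M$, already for consecutive coupling. Optimal multipliers reduce the factor to at most $5$ for decaying couplings. For general couplings they reduce it to $(2+o(1))\ln\ln M$, and this is best possible.

These results concern the value of the objective with one observable per snapshot. They do not measure the accuracy of a subsequent clustering, and the case of several orthogonal observables per snapshot remains open. It would also be interesting to find the best constant for decaying couplings and the growth rate of the gap for weights in $\{0,1\}$.

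## A Proofs of lemmas from sections 2, 3 and 4

*Proof of lemma 2.2.* i) The objective is affine in each $f_t$, so the segments can be moved to the unit sphere one at a time without loss. Adding a block diagonal positive semidefinite matrix to $X$ does not change $\operatorname{tr}(\mathbf AX)$. If $\mathbf A_{ts}\ne0$, choose unit vectors with $\langle f_t,\mathbf A_{ts}f_s\rangle>0$ and give all other segments independent random signs. The expected objective is then positive.

ii) Feasible points satisfy $\|f\|^2=M$ and $\operatorname{tr}X=M$.

iii) The claim for $\operatorname{opt}$ is immediate. For $\operatorname{sdp}$, Grothendieck's inequality [11] states that $|\operatorname{tr}(QX)|\le1.783\,\|Q\|_{\infty\to1}$ whenever $X$ is a Gram matrix of unit vectors.

iv) The new quadratic form is $L\langle\bar f,\mathbf A\bar f\rangle$, where $\bar f_t$ is the mean of the $L$ copies of segment $t$. We have $\|\bar f_t\|\le1$, with equality for equal copies, so the claim for $\operatorname{opt}$ follows from i). For $\operatorname{sdp}$, write $X$ as the covariance of a random vector $f$ and argue in the same way with $\mathbb E\|\bar f_t\|^2$. ∎

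*Proof of lemma 3.2.* Coordinates with $X_{ii}=0$ vanish and can be ignored. Write $g_i=\sqrt{X_{ii}}\,\gamma_i$, where each $\gamma_i$ is standard Gaussian. After step 3, we have $\|f_t\|^2\le\operatorname{tr}X_{tt}=1$, so step 4 does not decrease the objective. At that stage,
$$\tau f=a_\tau g+h,\qquad h_i=\sqrt{X_{ii}}\,\big([\gamma_i]_\tau-a_\tau\gamma_i\big).$$

Integration by parts gives $\mathbb E(\gamma[\gamma]_\tau)=a_\tau$, so $\mathbb E(h_i\gamma_i)=0$. Since $\mathbb E(g_j\mid\gamma_i)$ is a multiple of $\gamma_i$, the vectors $g$ and $h$ are uncorrelated. The covariance of $h$ is $b_\tau X'$, where $X'\succeq0$ has the same diagonal as $X$ and is therefore feasible. Hence
$$\tau^2\,\mathbb E\langle f,\mathbf Af\rangle=a_\tau^2\operatorname{tr}(\mathbf AX)+b_\tau\operatorname{tr}(\mathbf AX')\ge a_\tau^2\operatorname{sdp}(\mathbf A)-b_\tau\operatorname{sdp}(-\mathbf A).$$

The Gaussian density satisfies $\varphi(\tau+u)\le e^{-\tau^2/2}\varphi(u)$ for $u\ge0$. This gives $1-a_\tau\le e^{-\tau^2/2}$. Since $a_\tau\gamma$ is the best linear approximation to $[\gamma]_\tau$, it also gives
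$$b_\tau\le\mathbb E([\gamma]_\tau-\gamma)^2\le e^{-\tau^2/2}.$$
Finally, $b_\tau=a_\tau-2\tau\varphi(\tau)+\tau^2(1-a_\tau)-a_\tau^2$. For $\tau=2$, we find $a_2^2=0.9110\ldots$ and $b_2=0.0094\ldots$ ∎

*Proof of lemma 4.2.* Put $Y_M=0$ and take the node set $\{1,\dots,d\}\times\{\pm1\}$. In snapshot $t$, join $(x,\alpha)$ and $(y,\beta)$ with weight
$$\frac1{2d}+\frac\varepsilon2\,\alpha\beta\,Y_t(x,y).$$
These weights are positive and symmetric, and every row sums to one. Thus they form the matrix $S_t$, and all $\mu_t$ are uniform.

The space $\mathbb U_t$ is the orthogonal sum of the odd functions $(x,\alpha)\mapsto\alpha g(x)$ and the even functions of mean zero. The matrix $S_t$ acts as $g\mapsto\varepsilon Y_tg$ on the former and annihilates the latter. ∎

*Proof of lemma 4.5.* Let $\bar Q=B^{(k)}\otimes J_L/L$. Order its indices $(a,i,l)$ lexicographically, and call $a\in\{1,\dots,k\}$ the *level*. Keep each unordered pair whose levels differ by $j\ge1$ independently with probability $p_j=D2^j/L\le1$, and divide its entry by $p_j$. Set all other entries to zero. The resulting symmetric matrix $Q'$ has mean $\bar Q$. Its entries at level distance $j$ have modulus at most $1/(D2^j)$.

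For fixed sign vectors $x,y$, the quantity $x^\top(Q'-\bar Q)y$ is a sum of independent centered terms, one per pair. Each term is bounded by $1/D$, and the total variance is at most
$$n\sum_{j\ge1}mL\cdot\frac{4p_j}{(D2^j)^2}\le\frac{4nm}D.$$
By Bernstein's inequality, the sum exceeds $z=5n\sqrt{m/D}$ with probability at most
$$\exp\Big(-\frac{z^2}{2\,(4nm/D+z/(3D))}\Big)\le e^{-2n}.$$
Hence $\|Q'-\bar Q\|_{\infty\to1}\le z$ with probability at least $1-4^ne^{-2n}$.

Two distinct monotone paths with the same endpoints contain a *bad cycle*, meaning a cycle formed by two internally disjoint monotone paths. Levels increase strictly along such paths. There are at most $k^2$ choices for the levels of the endpoints and at most $4^k$ choices for the two sets of inner levels.

Given these choices, the cycle has $c\le2k$ vertices and $c$ edges. Its vertices can be chosen in at most $(mL)^c$ ways, and it is present with probability at most $(D/L)^c4^k$. The expected number of bad cycles is thus at most $k^2(4mD)^{2k}\le L$. With probability at least $4/5$, there are at most $5L$ of them.

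Delete one edge from each bad cycle to obtain $Q$, which then has unique monotone paths. Each deletion changes the matrix by at most $1/D$ in the norm $\|\cdot\|_{\infty\to1}$. Since $n\ge2L$, with probability at least $3/4$ we have
$$\|Q-\bar Q\|_{\infty\to1}\le z+5L/D\le8n\sqrt{m/D}.$$
The estimates now follow from lemma 2.2 iii) and iv). The bad cycles can be listed in $n^{O(k)}$ operations. ∎

*Proof of lemma 4.6.* Put $\theta=k/\ln^2k$ and define $\tau$ by $\mathbb P(\gamma\ge\tau+1)=2/\theta$. Then $\tau^2=(2+o(1))\ln k$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^k$. With probability tending to one, the following statements hold.

(a) $|g_i|^2=(1+o(1))k$, uniformly in $i$.

(b) For every unit vector $v$, the root mean square of the numbers $\langle v,g_i\rangle$ is at most $1+1/k$.

(c) For every unit vector $v$, at least $m/\theta$ indices satisfy $\langle v,g_i\rangle\ge\tau+1$.

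These follow from standard estimates [11]. Statement (a) uses chi-squared concentration and a union bound. For (b), an $m\times k$ Gaussian matrix has norm at most $\sqrt m+O(\sqrt k)$ with high probability. For (c), half-spaces in $\mathbb R^k$ have VC dimension $k+1$. The largest deviation of their empirical frequencies from their probabilities therefore has expectation $O(\sqrt{k/m})=o(1/\theta)$.

Fix such vectors, and let $P$ be the orthogonal projection of $\mathbb R^m$ onto the subspace $\{(\langle v,g_i\rangle)_i:v\in\mathbb R^k\}$. By (b), (c) and $\tau\le k$, a vector in this subspace with root mean square $s$ has at least $m/\theta$ entries that are at least $\tau s$. Define
$$B=\frac1k\big(P-\theta(I-P)\big).$$
For large $k$, its norm is at most one, so its entries lie in $[-1,1]$.

Let $x\in[-1,1]^m$, and let $s$ be the root mean square of $y=Px$. Then
$$k\,x^\top Bx=ms^2-\theta|x-y|^2.$$
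If $s\ge1/(\tau-1)$, at least $m/\theta$ entries satisfy $y_i-x_i\ge\tau s-1\ge s$, so this expression is nonpositive. In all cases, therefore,
$$-\frac{\theta m}k\le x^\top Bx\le\frac m{k(\tau-1)^2}.$$
Identity (5) now gives
$$\operatorname{opt}(B^{(k)})\le km\Big(\frac1{(\tau-1)^2}+\frac1{\ln^2k}\Big)=(1+o(1))\frac{km}{2\ln k}.$$

Finally, let $X$ be the Gram matrix of the $g_i$ divided by $\max_i|g_i|^2$. Then $X\succeq0$, $X_{ii}\le1$ and $PX=X$. By (a), $\operatorname{tr}X=(1-o(1))m$. Lemma 2.2 i) yields
$$\operatorname{sdp}(B^{(k)})\ge\operatorname{tr}\big(B^{(k)}(J_k\otimes X)\big)=(k-1)\operatorname{tr}X=(1-o(1))\,km.\qquad∎$$
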